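# Near-Optimal Discrete Optimization via Simulation with Attractive Gaussian Markov Random Fields: Representation and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of one of $n$ feasible solutions by stochastic simulation when the objective function has an attractive Gaussian Markov random field (GMRF) prior, that is, one with nonnegative conditional correlations. We give a polynomial-time algorithm that is nearly Bayes-optimal for every neighborhood graph, every prior mean and every budget. Against any adaptive policy that makes $T$ exact evaluations, its expected shortfall in solution quality is at most an additive $\delta$. It uses $T$ times a polynomial in $\log n$ and $\sigma/\delta$ noisy replications, where $\sigma^2$ bounds the variances. The polynomial has large degree, but does not depend on the graph. Hence a good-selection guarantee can be delivered with nearly the least effort that any procedure needs for it.

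The proof rests on a representation theorem: every attractive GMRF is approximately a branching random walk in which each feasible solution is correlated with only polylogarithmically many increments. We also show that one-step complete expected improvement lacks our guarantee, and that extending the guarantee to conditional correlations of both signs would solve a detection problem believed to be hard.

## 1 Introduction

In discrete optimization via simulation (DOvS), the objective function can be learned only through noisy and expensive replications. Ranking and selection procedures give guarantees about the solution they return, but they simulate every feasible solution. Salemi et al. [2019] sought similar guarantees from simulating only a small part of the feasible region. They modeled the objective function as a Gaussian Markov random field (GMRF), guided and stopped the search by complete expected improvement (CEI), and proposed a multiresolution search for large problems.

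Their convergence theorem says that the resulting Gaussian Markov Improvement Algorithm (GMIA) simulates every solution infinitely often. Later work made its iterations faster [Semelhago et al., 2021] and showed that a modified CEI reaches the optimal limiting allocation for independent solutions [Chen and Ryzhov, 2019]. These results leave the motivating question open. The spatial structure of a GMRF permits some saving in simulation effort. Can a tractable algorithm obtain essentially all of it?

The benchmark is the Bayes-optimal adaptive policy, which solves a dynamic program over posterior distributions. Related search problems have optimal index policies when alternatives are independent [Weitzman, 1979] or are revealed along a tree [Keller and Oldale, 2003]. Chawla et al. [2023] approximate the adaptive optimum when the prior is an explicit list of scenarios or a mixture of a few product distributions. Pemantle [2009] and Addario-Berry and Maillard [2020] bound the cost of searching branching random walks.

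For correlated normal priors, the knowledge gradient is optimal for one measurement and in the infinite-budget limit [Frazier et al., 2009]. Wüthrich et al. [2021] give finite-budget bounds that are sharp for the worst covariance, and so do not measure the saving from a given one. For attractive fields on general graphs, Mahalanabis and Štefankovič [2012] approximate the best nonadaptive design for prediction, and Ding et al. [2012] use trees to study the expected maximum up to constant factors. We know of no earlier result that competes with the adaptive optimum on such graphs.

Our main contribution is an affirmative answer for every GMRF with nonnegative conditional correlations (Theorem 2). This class contains all the priors of Salemi et al. [2019]. The graph need not have low dimension, bounded degree or small separators. The loss in solution quality is *additive* at every budget. This matters when the budget is too small to approach the optimum, because a constant-factor bound on the optimality gap can then be met without simulating at all.

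The tool behind this result is of separate interest. *Every such GMRF has an approximate multiresolution representation, which can be computed from its precision matrix* (Theorem 1). The representation reduces search planning to a recursion in one scalar state. The recursion bounds what any policy can achieve and also directs a search that nearly achieves it.

These are complexity results. The overhead is polylogarithmic in the number of solutions, but its exponent is far too large for direct use, and we treat the prior as known.

Section 2 states the problem, Section 3 gives the representation, and Section 4 gives the algorithm and its guarantee. Section 5 contains two examples and Section 6 a summary. Proofs are in the appendices.

## 2 A Framework for Comparing Search Policies

### 2.1 Attractive GMRFs

We minimize over a finite set $\mathcal X$ with $n=|\mathcal X|\ge2$. The objective values are a realization of $\mathbb Y\sim\mathcal N(\boldsymbol\mu,\mathbf Q^{-1})$, and all probabilities include this prior. We assume:

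1. $\mathbf Q$ is positive definite and $Q_{xy}\le0$ for $x\ne y$. Such a GMRF is called *attractive*.
2. A replication at $x$ returns $\mathbb Y(x)$ plus an independent $\mathcal N(0,\sigma^2(x))$ error, with $\sigma^2(x)>0$.
3. $\boldsymbol\mu$, $\mathbf Q$ and the $\sigma^2(x)$ are known.

Let $\sigma^2$ be an upper bound on all prior variances and noise variances. Running times count real arithmetic, square roots, evaluations of the normal distribution function and random variates at unit cost.

The *history* of an algorithm consists of its simulation output and the random numbers it has drawn. If it has made $r(x)$ replications at each $x$, then given the history $\mathbb Y$ is Gaussian with precision matrix $\mathbf Q+\operatorname{diag}(r(x)/\sigma^2(x))$. Thus the posterior is again attractive, with variances at most $\sigma^2$. We write $M(x)$ for its mean.

### 2.2 Multi-Step Complete Expected Improvement

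A *$T$-policy* $\pi$ observes the exact values of $\mathbb Y$ at up to $T$ adaptively chosen solutions, and then returns any solution $x_\pi$. It may randomize, use unlimited computation and read our algorithm's history for free. Since it can add noise to what it sees, it can imitate any procedure that uses $T$ replications.

For an incumbent solution $\tilde x$, consider

$$\mathrm{CEI}_T=\sup_{T\text{-policies }\pi}\mathrm E\big[(\mathbb Y(\tilde x)-\mathbb Y(x_\pi))^+\,\big|\,\text{history}\big].$$

The quantity $\mathrm{CEI}_0$ is the largest CEI, on which GMIA bases its stopping decision. At the other extreme, $\mathrm{CEI}_n$ is the posterior expected optimality gap. Our aim is to make $\mathrm{CEI}_T$ small on average with not many more than $T$ replications.

## 3 The Multiresolution Representation

In a rooted tree, write $v\preceq w$ if $v$ is a non-root node on the path from the root to $w$, including $w$ itself. Throughout, $\ell_0$ is a sufficiently large absolute constant. Appendices A and B prove the following theorem.

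**Theorem 1.** *Let $\ell\ge\max\{\ell_0,\log_2n\}$ be an integer and let $D=\ell^{332}$. Let $X$ be a centered attractive GMRF on $\mathcal X$ with variances at most $1$. Then $\mathcal X$ can be partitioned into at most $2\ell$ classes with the following property. For each class $\mathcal A$ there are a rooted tree of depth at most $D$ with leaf set $\mathcal A$, multipliers $\lambda(x)\in[0,2]$, and centered variables $\xi_v$ indexed by the non-root nodes. The $\xi_v$ are jointly Gaussian with $X$, have variances at most $1$, and satisfy:*

*(a) For each leaf $x$, the variables $(\xi_v)_{v\preceq x}$ are independent, and*

$$\operatorname{Var}\Big(X_x-\lambda(x)\sum_{v\preceq x}\xi_v\Big)\le\ell^{-6}.$$

*(b) For each $y\in\mathcal X$, at most $D$ nodes $v$ have $\operatorname{Cov}(X_y,\xi_v)\neq0$.*

*(c) The covariance matrix of $(\xi_v)$ has eigenvalues at least $1/D$ and absolute row sums at most $D$.*

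*(d) $\mathrm E[\xi_v\mid X_{\mathcal A}]=\sum_{x\in\mathcal A}w_v(x)X_x$, with $\|w_v\|_1\le2$.*

*The classes, trees, multipliers and joint covariances can be computed in time polynomial in $n$ and $\ell$.*

A node represents a region, namely the set of leaves below it. By (a), the value of a solution is nearly a sum of independent increments, one for each region containing it. By (b), an evaluation is exactly independent of all but a few increments, which limits every policy. By (d), an increment can be estimated from a few replications, however large its region. Increments on different branches may be dependent, and (c) limits that dependence.

We obtain the increments by slicing covariance functions along their level sets. The idea comes from the Brownian motion of circle averages of the planar free field [Sheffield, 2007] and its analogues on networks [Lupu and Werner, 2018]. The new step is Lemma 3, which shows that on any graph only polynomially many essentially different slices overlap at one solution. We then assemble a tree by the heavy-path device of Sleator and Tarjan [1983].

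## 4 A Screening Algorithm

Fix a budget $1\le T\le n$ and a tolerance $\delta>0$. Choose units so that $\sigma=1$, and set

$$\ell=\big\lceil\max\{\ell_0,\ \log_2n,\ 2\sigma/\delta\}\big\rceil,\qquad D=\ell^{332},\qquad \tau=\frac1{TD^3}. \tag{1}$$

Let $\mu_0=\min_x\mu(x)$, and let $\mathcal C=\{x:\mu(x)\le\mu_0+2\ell\}$ be the set of *contenders*. Each iteration applies Theorem 1 to $X=M-\mathbb Y$ under the current posterior and looks for a solution whose value is below a target $b$.

### 4.1 The Screening Index

Fix a class $\mathcal A$ and its tree. For $|z|\le\ell$, let $[z]$ be the nearest multiple of $1/(D\ell^2)$. For $|z|>\ell$, let $[z]=\dagger$, where any sum containing $\dagger$ equals $\dagger$. The *state* of node $v$ is $s_v=\sum_{u\preceq v}[\xi_u]$, and the root has state $0$.

A leaf $x$ *qualifies* in state $s$ if $x\in\mathcal C$, $s\neq\dagger$ and $M(x)-\lambda(x)s\le b$. Let $\Gamma_x(s)$ be $1$ in that case and $0$ otherwise. Working up the tree, define

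$$p_u(s)=\mathrm E\,\Gamma_u(s+[\xi_u]),\qquad
\Pi_v(s)=\sum_{u\text{ child of }v}p_u(s)\,\mathbf 1\{p_u(s)>\tau\},\qquad
\Gamma_v(s)=\min\{1,\Pi_v(s)\}. \tag{2}$$

The *screening index* of the class is $\Gamma=\Gamma_{\rm root}(0)$. It can be computed in polynomial time, since there are polynomially many nodes and states. The cutoff $\tau$ discards regions whose chance of success is too small for the budget. It resembles the cutoff by which Brunet and Derrida [1997] model a finite population.

### 4.2 Measuring and Searching

By (d), $\xi_v=w_v^\top X_{\mathcal A}+\zeta_v$, where $(\zeta_v)$ is independent of $X_{\mathcal A}$ and has a known Gaussian law. The algorithm draws its own independent copy $(\zeta_v')$. Put $\xi'_v=w_v^\top X_{\mathcal A}+\zeta_v'$. Then $(\xi',X_{\mathcal A})$ has the law of $(\xi,X_{\mathcal A})$.

Let $L=D^{15}$. For each $v$ with $w_v\ne0$, choose $x_1,\dots,x_L\in\mathcal A$ such that

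$$\operatorname{Var}\Big(w_v^\top X_{\mathcal A}-\frac{\|w_v\|_1}{L}\sum_{i=1}^L\operatorname{sign}(w_v(x_i))X_{x_i}\Big)\le\frac4L. \tag{3}$$

Independent draws with probabilities proportional to $|w_v|$ satisfy (3) on average. This is Maurey's sampling argument [Pisier, 1981], and the method of conditional expectations finds suitable points deterministically.

To *measure* $v$, simulate one fresh replication $Y_i$ at each $x_i$ and form

$$\hat\xi_v=\zeta'_v+\frac{\|w_v\|_1}{L}\sum_{i=1}^L\operatorname{sign}(w_v(x_i))\,(M(x_i)-Y_i).$$

If $w_v=0$, take $\hat\xi_v=\zeta_v'$. We regard $\hat\xi_v$ as defined whether or not $v$ is ever measured. These variables are centered and jointly Gaussian with $\xi'$ and $X$, and

$$\operatorname{Var}(\hat\xi_v-\xi'_v)\le 8/L\le D^{-14}. \tag{4}$$

A *search* opens the root and proceeds one depth at a time. If $v$ is open with measured state $s$, then each child $u$ with $p_u(s)>\tau$ is opened independently with probability $1/\max\{1,\Pi_v(s)\}$. An opened child is measured and receives the state $s+[\hat\xi_u]$. An opened leaf that qualifies is a *hit*. The search is abandoned if it would measure more than $TD^{15}$ nodes.

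### 4.3 Algorithm Outline

**Multiresolution Screening**

0. Let $\tilde x$ minimize the prior mean, and set $b=\mu_0+\ell$.
1. For the current posterior and target $b$, compute the representation of Theorem 1 and the screening index of each class.
2. If every index is at most $1/D$, or if $D^{13}$ searches have been run, then return $\tilde x$.
3. Run a search in the class with the largest index.
4. If there is a hit, then let $\tilde x$ be one of the hits and decrease $b$ by $1/\ell$. In either case, update the posterior and go to Step 1.

### 4.4 Near-Optimality

Appendix C proves the following results.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, for every $1\le T\le n$ and $\delta>0$, with $\ell$ as in (1), Multiresolution Screening uses at most $T\ell^{C}$ replications in at most $\ell^C$ batches and runs in time polynomial in $n$ and $\ell$. Its output satisfies*

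$$\mathrm E\big[(\mathbb Y(\tilde x)-\mathbb Y(x_\pi))^+\big]\le\delta\qquad\text{for every $T$-policy }\pi. \tag{5}$$

*In particular, its expected optimality gap exceeds that of the Bayes-optimal policy with budget $T$ by at most $\delta$.*

The proof gives $C=43\cdot332$, which we have not tried to reduce. The theorem also provides a good-selection guarantee when the required budget is unknown.

**Corollary 1.** *Let $\Delta\ge0$, $\delta>0$ and $p,\alpha\in(0,1)$. Let $T^*\ge1$ be the least budget for which some $T^*$-policy returns a solution within $\Delta$ of the optimum with probability at least $p$. There is a procedure, not given $T^*$, that returns a solution within $\Delta+\delta$ of the optimum with probability at least $p-\alpha$. With probability at least $1-\alpha$ it uses at most $2T^*\ell^C$ replications, where $\ell$ is defined by (1) with tolerance $\alpha\delta/4$. Its running time is polynomial in $n$, $\ell$ and $1/\alpha$.*

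## 5 Two Examples

### 5.1 One-Step CEI

GMIA does not satisfy Theorem 2, even with known parameters. Take $2^k$ isolated solutions with independent $\mathcal N(-1,1)$ values. Add the non-root nodes of a binary tree of depth $k$, each valued at the sum of independent $\mathcal N(0,1/k)$ edge increments from the root. This is an attractive GMRF with $n<3\cdot2^k$. Descending the tree greedily takes $2k$ evaluations and has expected value $-\sqrt{k/\pi}<-0.56\sqrt k$.

Start GMIA from a design of isolated solutions. An unsimulated isolated solution has a smaller mean than any tree solution and at least as large a variance. Both are independent of the incumbent, so the isolated solution has the larger CEI. GMIA therefore stays among the isolated solutions until it has exhausted them.

After simulating at most $e^{k/10}$ solutions, its incumbent has expected value at least $-1-\sqrt{2k/10}>-1-0.45\sqrt k$. Thus GMIA needs a power of $n$ replications to match a policy with $O(\log n)$ evaluations.

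### 5.2 Conditional Correlations of Both Signs

Sparsity of the precision matrix does not appear to be enough for Theorem 2. Consider distinguishing two random 3-uniform hypergraphs on $N$ vertices, and put $k=N^{0.005}$. In the *null* model, each triple is present independently with probability $N^{-1.02}$. In the *planted* model, each vertex joins a hidden set independently with probability $k/N$, and triples inside that set are instead present with probability $k^{-1.03}$.

No polynomial of degree $N^{o(1)}$ separates these models even weakly [Dhawan et al., 2023, Theorem 2.2], which is standard evidence that no polynomial-time test exists. Appendix D proves the following reduction.

**Proposition 1.** *Suppose that a polynomial-time algorithm met the replication bound and guarantee (5) of Theorem 2 for all GMRFs whose precision matrices have $O(n)$ nonzero entries of arbitrary signs. Then a randomized polynomial-time test would distinguish the two models with error probability tending to zero.*

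## 6 Summary

For every attractive GMRF prior, a polynomial-time multiresolution search obtains the saving in simulation effort available to the Bayes-optimal policy, up to a polylogarithmic factor and an additive tolerance. The reason is that every such field is close to a branching random walk in which each evaluation bears on few increments. It remains open to bring the overhead down to a practical size and to allow estimated parameters.

# Appendix

## A A Covering Lemma for Green's Functions

A *network* is a finite connected graph with conductances $c_{yz}>0$ and a ground node $\partial$, at which all functions vanish. Its grounded Laplacian $\mathbf L$ defines the energy inner product

$$\langle f,g\rangle=f^\top\mathbf Lg=\sum_{\{y,z\}}c_{yz}(f(y)-f(z))(g(y)-g(z)),$$

with norm $\|\cdot\|$. Let $G=\mathbf L^{-1}$ and $G_x=G(x,\cdot)$, so that $\langle G_x,f\rangle=f(x)$. Let $Z\sim\mathcal N(0,G)$. For a set $B$ of non-ground nodes, let $P_B$ be the orthogonal projection onto the span of $\{G_z:z\in B\}$. We use these standard facts [Lyons and Peres, 2016, Chapter 2].

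- **(F1)** $0\le G_x\le G(x,x)$.
- **(F2)** $P_Bf=f$ on $B$. Let $H_B(x,z)$ be the probability that the network random walk from $x$ enters $B$ at $z$ before reaching $\partial$. Then $P_BG_x=\sum_zH_B(x,z)G_z$ and $\mathrm E[Z_x\mid Z_B]=\sum_zH_B(x,z)Z_z$. The conditional covariance $G(x,x')-\langle P_BG_x,P_BG_{x'}\rangle$ is nonnegative.
- **(F3)** The precision matrix of a subvector $Z_A$ has nonpositive off-diagonal entries and nonnegative row sums. Its quadratic form at a function on $A$ is the least energy of an extension of that function.

**Lemma 1.** *For all nodes $x,x'$ and all $a\ge0$:*

*(i) If $F$ is Lipschitz and $F(0)=0$, then $\|F(G_x)\|^2\le\int_0^{G(x,x)}F'(s)^2\,ds$.*

*(ii) The vector $\mathbf L(G_x\wedge a)$ is nonnegative, and its entries sum to at most $1$.*

*(iii) If $a\le1$, $\eta\ge0$ and $|G_x\wedge a-G_{x'}\wedge a|\le\eta+|\varphi|$ pointwise, then $\|G_x\wedge a-G_{x'}\wedge a\|^2\le2\eta+2\|\varphi\|$.*

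*Proof.* (i) By Cauchy–Schwarz, an edge with $G_x(y)>G_x(z)$ contributes at most

$$c_{yz}(G_x(y)-G_x(z))\int_{G_x(z)}^{G_x(y)}F'(s)^2\,ds.$$

For almost every $s\in(0,G(x,x))$, the factors $c_{yz}(G_x(y)-G_x(z))$ of the edges crossing level $s$ sum to $1$. This follows by summing $\mathbf LG_x=\mathbf 1_x$ over $\{G_x>s\}$.

(ii) Both $G_x$ and the constant $a$ are superharmonic, so their minimum is too. The entries sum to $\sum_yc_{y\partial}(G_x(y)\wedge a)\le\sum_yc_{y\partial}G_x(y)=1$.

(iii) Write $f=G_x\wedge a$ and $f'=G_{x'}\wedge a$. By (ii),

$$\|f-f'\|^2\le|f-f'|^\top\mathbf L(f+f')\le2\eta+\langle|\varphi|,f+f'\rangle .$$

Now use $\|\,|\varphi|\,\|\le\|\varphi\|$ and the bounds $\|f\|,\|f'\|\le1$ from (i). ∎

The next proof uses a trace argument of the kind behind Foster's [1949] theorem.

**Lemma 2.** *Suppose that $G(x,x)\le1$ on $A$, and that some $\psi$ with $\|\psi\|^2\le\kappa$ equals $1$ on $A$ and $0$ on $B$. For $0<r\le1$, the set $A$ can be split into at most $2\kappa/r^2$ parts, within each of which $\|P_B(G_x-G_{x'})\|\le2r$.*

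*Proof.* Replace $A$ by a maximal subset whose projections $P_BG_x$ are pairwise at least $r$ apart. It suffices to show that now $|A|\le2\kappa/r^2$.

Let $R$ be the precision matrix of $Z_{A\cup B}$. The precision matrix of $Z_A$ is $S=R_{AA}-E$, where $E=R_{AB}R_{BB}^{-1}R_{BA}$. By (F3), $R_{AB}\le0$ and $R_{BB}^{-1}\ge0$ entrywise, so $E\ge0$ entrywise. Also by (F3), $\mathbf 1^\top R_{AA}\mathbf 1\le\kappa$ and $\kappa_0:=\mathbf 1^\top S\mathbf 1\ge0$.

The conditional covariance of $Z_A$ given $Z_B$ is $R_{AA}^{-1}$, whose entries are at most $1$. The Gram matrix of the $P_BG_x$ is $W=S^{-1}-R_{AA}^{-1}$. Hence

$$\operatorname{tr}(SW)=\operatorname{tr}(ER_{AA}^{-1})\le\mathbf 1^\top E\mathbf 1\le\kappa-\kappa_0 .$$

On the other hand, summing over unordered pairs of distinct points,

$$\operatorname{tr}(SW)=\sum_{\{x,x'\}}|S_{xx'}|\,\|P_B(G_x-G_{x'})\|^2+\sum_x(S\mathbf 1)_xW_{xx}\ \ge\ \frac{r^2}{2}(\operatorname{tr}S-\kappa_0).$$

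Finally, $S_{xx}\ge1/G(x,x)\ge1$. Therefore $|A|\le\operatorname{tr}S\le\kappa_0+2(\kappa-\kappa_0)/r^2\le2\kappa/r^2$. ∎

**Lemma 3.** *Let $y$ be any node, $0\le a\le1$ and $0<\eta\le1$. The set*

$$A_0=\{x:G(x,x)\le1,\ G(x,y)\ge a\}$$

*can be split into at most $8\eta^{-6}$ parts, within each of which*

$$\|G_x\wedge a'-G_{x'}\wedge a'\|^2\le10\eta\qquad\text{for all }0\le a'\le a .$$

*Proof.* If $a\le3\eta$, then one part suffices by Lemma 1(iii) with $\varphi=0$. Assume $a>3\eta$ and put $s=a-\eta$.

*Step 1: parts with large pairwise covariances.* Consider each edge whose endpoint values of $G_y$ lie strictly on opposite sides of $s$, including edges to $\partial$. Replace it by two edges in series with the same total resistance, so that $G_y=s$ at the new node. This leaves $G$ unchanged on the old nodes.

In the new network let $B$ be the set of non-ground nodes with $G_y\le s$. The function $\psi=((G_y-s)^+\wedge\eta)/\eta$ equals $1$ on $A_0$ and $0$ on $B$, and $\|\psi\|^2\le1/\eta$ by Lemma 1(i). Lemma 2 with $r^2=\eta/2$ splits $A_0$ into at most $4\eta^{-2}$ parts.

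The walk from $x\in A_0$ enters $B$ before $\partial$, at a node where $G_y=s$. Thus $\langle P_BG_x,G_y\wedge s\rangle=s$ by (F2). Since $\|G_y\wedge s\|^2\le s$, it follows that $\|P_BG_x\|^2\ge s$. For $x,x'$ in the same part, (F2) now gives

$$G(x,x')\ge\langle P_BG_x,P_BG_{x'}\rangle\ge s-\tfrac12(2r)^2=a-2\eta. \tag{6}$$

*Step 2: refining a part.* Return to the original network and fix a part $A$. Let $e(z)$ be the probability that the walk from $z$ reaches $A$ before $\partial$. This function has the least energy among those equal to $1$ on $A$, so $\|e\|^2\le\|(G_y\wedge a)/a\|^2\le1/a$. By (6) and the maximum principle, $G_x\ge(a-2\eta)e$ for all $x\in A$.

Let $B'$ be the set of non-ground nodes with $e\le1-\eta/a$. The function $(a/\eta)(e-1+\eta/a)^+$ equals $1$ on $A$, vanishes on $B'$, and has energy at most $\eta^{-2}$. Lemma 2 with $r=\eta$ splits $A$ into at most $2\eta^{-4}$ parts.

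Take $x,x'$ in one of these parts and put $\varphi=P_{B'}(G_x-G_{x'})$, so that $\|\varphi\|\le2\eta$. On $B'$ we have $G_x-G_{x'}=\varphi$. At the other non-ground nodes, both $G_x$ and $G_{x'}$ are at least $(a-2\eta)(1-\eta/a)\ge a-3\eta$. Hence

$$|G_x\wedge a'-G_{x'}\wedge a'|\le3\eta+|\varphi|$$

everywhere, for each $a'\le a$. Lemma 1(iii) completes the proof. ∎

## B Proof of Theorem 1

**Reduction to networks.** Put all solutions with variance at most $\ell^{-6}$ in one class. For this class take a tree of depth one, $\lambda=0$, and independent standard normal $\xi_v$ that are independent of $X$. Properties (a)–(d) are immediate.

Let $\mathbf Q$ now denote the precision matrix of $X$, and put $h_0=\mathbf Q^{-1}\mathbf 1$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is nonnegative, so $\operatorname{Var}X_x\le h_0(x)\le n$. Group the remaining solutions by the interval $[2^j,2^{j+1})$ containing $h_0(x)$. This gives at most $\log_2n+6\log_2\ell+3\le2\ell$ classes in all.

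Fix such a class $\mathcal A$. On all of $\mathcal X$ put $h=2^{-j}h_0$ and $Z_x=X_x/h(x)$. The precision matrix $\mathbf L=\operatorname{diag}(h)\,\mathbf Q\operatorname{diag}(h)$ of $Z$ has nonpositive off-diagonal entries and positive row sums, so it is a grounded Laplacian. On $\mathcal A$ we have $1\le h<2$ and $G(x,x)\le1$. We take $\lambda=h$.

Write $Z(f)=f^\top\mathbf LZ$. Then $\operatorname{Cov}(Z(f),Z(g))=\langle f,g\rangle$ and $\operatorname{Cov}(Z(f),Z_y)=f(y)$. Set

$$K=\ell^8,\qquad\varepsilon=\ell^{-15},\qquad\gamma=\ell^{-25},\qquad\rho=2\ell\gamma ,$$

and note that $3K\rho\le\varepsilon$.

**The tree.** For $x,x'\in\mathcal A$ and $0\le k\le K$, define

$$f_{x,k}=G_x\wedge\frac kK,\qquad d_k(x,x')=\max_{j\le k}\|f_{x,j}-f_{x',j}\| .$$

For $k\ge1$, let $\beta_{x,k}=f_{x,k}-f_{x,k-1}$ and $t_{x,k}=\beta_{x,k}(x)$. Then $0\le t_{x,k}\le1/K$ and $\sum_kt_{x,k}=G(x,x)$.

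We build nested partitions of $\mathcal A$ into regions, each with a center. The partition $\mathcal P_K$ consists of singletons. To obtain $\mathcal P_k$ from $\mathcal P_{k+1}$, repeatedly merge two regions whose centers satisfy $d_k\le\gamma$, keeping the center of a larger one, until no such pair remains. Since $d_0=0$, we end with $\mathcal P_0=\{\mathcal A\}$. The nodes at depth $k$ are the regions of $\mathcal P_k$, and $x_v$ denotes the center of node $v$.

Whenever the center of the region containing $x$ changes, that region at least doubles in size. There are thus at most $\ell$ changes. Since $d_k$ increases with $k$,

$$d_k(x,x_v)\le\ell\gamma\qquad\text{for }x\in v\in\mathcal P_k. \tag{7}$$

Call a non-root node *principal* if it has the same center as its parent. Each internal node has one principal child, and each path has at most $\ell$ non-principal nodes. For a principal node $v$ at depth $k$, put $g_v=\beta_{x_v,k}$ and $t_v=t_{x_v,k}$. For every other non-root node, put $g_v=0$ and $t_v=0$.

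**Bounded overlap.** Suppose that $g_v(y)\ne0$ for some $y\in\mathcal X$ and some $v$ at depth $k$. Then $x_v$ is a center of $\mathcal P_{k-1}$ and $G(x_v,y)>(k-1)/K$. Distinct centers of $\mathcal P_{k-1}$ satisfy $d_{k-1}>\gamma$. Lemma 3 with $\eta=\gamma^2/10$ therefore allows at most $8\cdot10^6\gamma^{-12}$ such nodes at depth $k$. Summing over depths,

$$\#\{v:g_v(y)\neq0\}\le m:=8\cdot10^6\,\ell^{308}. \tag{8}$$

By Lemma 1(ii), $\|\mathbf Lg_v\|_1\le2$. Since $0\le g_w\le1$, it follows that

$$\sum_w|\langle g_v,g_w\rangle|\le\|\mathbf Lg_v\|_1\max_y\sum_wg_w(y)\le2m. \tag{9}$$

**The Gram matrix along a path.** Let $v_1,\dots,v_K$ be the path to a leaf $x$. For $z\in\mathcal A$ and any $f$ we have $|f(z)|\le\|f\|\,\|G_z\|\le\|f\|$. Each $f_{x',j}$ attains its maximum at $x'\in\mathcal A$. So (7) shows that the maxima of $f_{x,j}$ and $f_{x_{v_k},j}$ differ by at most $\ell\gamma$ for $j\le k$. For principal $v_k$ we obtain

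$$\|g_{v_k}-\beta_{x,k}\|\le\rho,\qquad|t_{v_k}-t_{x,k}|\le\rho,\qquad g_{v_k}(x)\ge t_{x,k}-\rho. \tag{10}$$

Lemma 1(i) gives $\|\sum_ka_k\beta_{x,k}\|^2\le\sum_ka_k^2t_{x,k}$ for all real $a_k$. On principal indices, the Gram matrices of $(g_{v_k})$ and $(\beta_{x,k})$ differ by at most $2\rho$ in each entry. Consequently

$$\Big\|\sum_ka_kg_{v_k}\Big\|^2\le\sum_ka_k^2(t_{v_k}+3K\rho)\le\sum_ka_k^2(t_{v_k}+\varepsilon).$$

For $u,v$ on a common path, define

$$R_{uv}=(t_v+2\varepsilon)\mathbf 1\{u=v\}-\langle g_u,g_v\rangle .$$

On each path, this matrix has all its eigenvalues in $[\varepsilon,1]$.

**The increments.** Generate Gaussian variables $N_v$, independent of $X$, from the root down. Draw $N_v$ from its conditional law given its ancestors under $\mathcal N(0,R)$, with an independent innovation at each node. Then $N$ has covariance $R$ along every path. With further independent standard normal variables $\omega_v$, put

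$$\xi_v=Z(g_v)+N_v+\sqrt\varepsilon\,\omega_v .$$

*Property (a).* Along a path, the covariance matrix of the $\xi_v$ is diagonal, with entries $t_v+3\varepsilon\le1$. Let $S_x=\sum_{v\preceq x}\xi_v$. By (10) and the bound on the number of non-principal nodes,

$$\operatorname{Var}S_x\le G(x,x)+K\rho+3K\varepsilon,\qquad\operatorname{Cov}(S_x,Z_x)\ge G(x,x)-\ell/K-K\rho .$$

Hence $\operatorname{Var}(Z_x-S_x)\le2\ell/K+3K\rho+3K\varepsilon\le6\ell^{-7}$. Multiplying by $h(x)^2\le4$ gives (a).

*Property (b).* Since $\operatorname{Cov}(X_y,\xi_v)=h(y)g_v(y)$, this follows from (8).

*Property (c).* The $\omega_v$ make all eigenvalues at least $\varepsilon\ge1/D$. To bound a row sum, fix $v$ and take $w\not\preceq v$. Let $P=\{u:u\preceq v,\ u\preceq w\}$. The variables $N_v$ and $N_w$ are conditionally independent given $N_P$, so

$$|\operatorname{Cov}(N_v,N_w)|=|R_{vP}R_{PP}^{-1}R_{Pw}|\le\varepsilon^{-1}\sum_{u\preceq v}|\langle g_u,g_w\rangle| .$$

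By (9), these terms sum over $w$ to at most $2Km/\varepsilon$. The terms $|\operatorname{Cov}(N_v,N_w)|$ with $w\preceq v$ sum to at most $K$. The absolute row sum for $\xi_v$ is thus at most $2m+2Km/\varepsilon+K+\varepsilon\le D$.

*Property (d).* We have $\mathrm E[\xi_v\mid Z_{\mathcal A}]=\sum_y(\mathbf Lg_v)(y)\,\mathrm E[Z_y\mid Z_{\mathcal A}]$. By (F2), its coefficients on $Z_{\mathcal A}$ have absolute sum at most $\|\mathbf Lg_v\|_1\le2$. Since $h\ge1$ on $\mathcal A$, the same holds for its coefficients on $X_{\mathcal A}$.

The construction requires only pairwise distances, merges and linear algebra of polynomial size. Lemma 3 is used only in the analysis. ∎

## C Proof of Near-Optimality

In Lemmas 4 and 6 we fix a class $\mathcal A$ and a target $b$, and all probabilities are conditional on the current history.

**Lemma 4.** *Every $T$-policy satisfies*

$$\Pr\{x_\pi\in\mathcal A\cap\mathcal C,\ \mathbb Y(x_\pi)\le b-2\ell^{-2}\}\le\Gamma+4/D+e^{-\ell}.$$

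*Proof.* Construct $\xi$ jointly with $X$ as in Theorem 1, independently of the policy's random seed. For a non-root node $u$, let $\mathcal D_u$ consist of the leaves in the subtree rooted at $u$, together with all $y$ for which $X_y$ is correlated with some $\xi_w$ in that subtree. Let $I_u$ indicate that $\pi$ evaluates or returns a point of $\mathcal D_u$, and put $I_{\rm root}=1$. Then $I_u\le I_v$ when $u$ is a child of $v$. By (b), each solution lies in at most $D^2+D$ of the sets $\mathcal D_u$, so

$$\sum_{u\ne\rm root}I_u\le(T+1)(D^2+D)\le4TD^2. \tag{11}$$

We can determine $I_u$ by running $\pi$ until it first names a point of $\mathcal D_u$. Thus $I_u$ depends only on the seed and on $X$ outside $\mathcal D_u$. The variable $\xi_u$ is uncorrelated with those values and with its ancestors' increments. Let $\mathcal F_v=\sigma(\xi_w:w\preceq v)$. By joint normality,

$$\xi_u\text{ is independent of }(I_u,\mathcal F_v),\quad\text{where $v$ is the parent of }u. \tag{12}$$

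Let $J_v$ indicate that $x_\pi$ is a leaf in the subtree of $v$ and qualifies in state $s_{x_\pi}$. Let $U_v$ be the sum of $I_w$ over the strict descendants $w$ of $v$. We claim that

$$\mathrm E[J_v-\tau U_v\mid\mathcal F_v]\le\Gamma_v(s_v)\,\mathrm E[I_v\mid\mathcal F_v]. \tag{13}$$

At a leaf this holds because $J_v\le\Gamma_v(s_v)I_v$. Suppose that it holds for the children $u$ of $v$. By (12), $\mathrm E[I_u\mid\mathcal F_u]=\mathrm E[I_u\mid\mathcal F_v]$, and averaging over $\xi_u$ gives

$$\begin{aligned}
\mathrm E[J_u-\tau U_u-\tau I_u\mid\mathcal F_v]&\le(p_u(s_v)-\tau)\,\mathrm E[I_u\mid\mathcal F_v]\\
&\le p_u(s_v)\mathbf 1\{p_u(s_v)>\tau\}\,\mathrm E[I_v\mid\mathcal F_v].
\end{aligned}$$

Summing over $u$ proves (13) with $\Pi_v$ in place of $\Gamma_v$. It also holds with $1$ in place of $\Gamma_v$, since $J_v\le I_v$. This completes the induction.

At the root, (11) and (13) show that $x_\pi$ is a qualifying leaf with probability at most $\Gamma+4/D$.

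Except on an event of probability at most $2(nD+n)e^{-\ell^2/2}\le e^{-\ell}$, all $|\xi_v|\le\ell$ and all errors in (a) are at most $\ell^{-2}$ in absolute value. Rounding adds an error of at most $\ell^{-2}$. Then every $x\in\mathcal A\cap\mathcal C$ with $\mathbb Y(x)\le b-2\ell^{-2}$ qualifies. ∎

**Lemma 5.** *Let $\Sigma$ and $\Sigma_0$ be covariance matrices of dimension $d\le2D$ whose entries differ by at most $4D^{-7}$. Suppose that $\Sigma_0$ has eigenvalues at least $1/D$. Then the two centered normal densities are within a factor $2$ of each other on $[-\ell,\ell]^d$.*

*Proof.* In operator norm, $\|\Sigma-\Sigma_0\|\le8D^{-6}$. Hence $\|\Sigma^{-1}\|\le2D$ and $\|\Sigma^{-1}-\Sigma_0^{-1}\|\le16D^{-4}$. On the box, $|z|^2\le2D^3$, so the exponents differ by at most $16/D$. The eigenvalues of $\Sigma_0^{-1}\Sigma$ are within $8D^{-5}$ of $1$, so the logarithms of the normalizing constants differ by at most $16D^{-4}$. The total is less than $\log2$. ∎

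**Lemma 6.** *A search produces a hit with probability at least $\Gamma D^{-11}$. With probability at least $1-e^{-\ell}$, every hit $x$ satisfies $\mathbb Y(x)\le b+3\ell^{-2}$.*

*Proof.* By (a) and (4), $X_x-\lambda(x)\sum_{v\preceq x}\hat\xi_v$ has standard deviation at most $2\ell^{-3}$. A union bound, with the rounding error added, gives the second assertion.

For the first, ignore for now the limit on the number of measurements. Let $H_x$ indicate a hit at $x$, and let $H=\sum_xH_x$. Write $\mathrm E^\circ$ for the *ideal* search, which uses $\xi$ in place of $\hat\xi$.

*First moments.* In the ideal search the increments along each path are independent. By (2) and induction, an open node $v$ in state $s$ leads to $\Gamma_v(s)$ hits in expectation. In particular, $\mathrm E^\circ H=\Gamma$. For each depth $k$,

$$\Gamma\ge\sum_{u\text{ at depth }k}\mathrm E^\circ\big[\mathbf 1\{u\text{ opened}\}\,p_u(s_{\text{parent of }u})\big]\ge\tau\,\mathrm E^\circ[\text{number opened at depth }k].$$

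Given the measurements, the probability of opening a node, or of hitting a leaf, is a function of measurements along one path. This function vanishes if any of its arguments lies outside $[-\ell,\ell]$. By (4), the covariances of $\hat\xi$ and $\xi$ differ by at most $3D^{-7}$. Lemma 5 therefore gives

$$\tfrac12\mathrm E^\circ H_x\le\mathrm EH_x\le2\mathrm E^\circ H_x,\qquad\mathrm E[\text{number measured}]\le2D\Gamma/\tau=2TD^4\Gamma. \tag{14}$$

*Second moment.* Fix a leaf $x$. Mark each node $w$ such that $|\operatorname{Cov}(\xi_v,\xi_w)|>D^{-7}$ for some $v\preceq x$. Let $\mathcal S$ consist of the marked nodes and all their ancestors, including the root. By (c), $\mathcal S$ contains the path to $x$, and $|\mathcal S|\le1+D\cdot D^8\cdot D\le2D^{10}$.

Assign each leaf $x'$ to the last node $w$ of $\mathcal S$ on its path. We claim that for each $w\in\mathcal S$,

$$\sum_{x'\text{ assigned to }w}\mathrm E[H_xH_{x'}]\le2\,\mathrm E^\circ H_x. \tag{15}$$

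If $w$ is a leaf, this follows from (14). Otherwise, condition on all measurements. Let $F_x$ be the probability of hitting $x$, and let $F_{w,x'}$ be the probability that a search started at $w$, in its measured state, hits $x'$. The opening decisions below $w$ toward $x'$ use different random numbers from those on the path to $x$. Hence $\mathrm E[H_xH_{x'}]\le\mathrm E[F_xF_{w,x'}]$. The product vanishes unless all measurements on both paths lie in $[-\ell,\ell]$.

Split these at most $2D$ measurements into two blocks. The first contains the paths to $x$ and to $w$. The second contains the rest of the path to $x'$, none of which is marked. Compare their law with the one that makes the blocks independent and gives each block the covariance of $\xi$. The covariance entries differ by at most $4D^{-7}$, so Lemma 5 lets us use the comparison law at the cost of a factor $2$.

Under that law, the first block has the same distribution for every $x'$, and the increments below $w$ are independent of it and of each other. Given the first block, the expectations of the $F_{w,x'}$ therefore sum to at most $\Gamma_w(s_w)\le1$. This proves (15).

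Summing (15) over $w$ and $x$ gives $\mathrm EH^2\le4D^{10}\Gamma$. For $\Gamma>0$, it follows that

$$\Pr\{H>0\}\ge\frac{(\mathrm EH)^2}{\mathrm EH^2}\ge\frac{\Gamma}{16D^{10}} .$$

By (14), the limit of $TD^{15}$ measurements is exceeded with probability at most $2\Gamma D^{-11}$. Subtracting this proves the lemma. ∎

**Proof of Theorem 2.** There are at most $D^{13}$ searches. Each measures at most $TD^{15}$ nodes in at most $D$ batches, with at most $D^{15}$ replications per node. This gives at most $TD^{43}$ replications in at most $D^{14}$ batches, and all computations take polynomial time.

Let $W=\max_x|\mathbb Y(x)-\mu(x)|$. Let $\mathcal E$ be the event that every hit satisfies the bound in Lemma 6 for the target then in force. Then $\Pr\{\mathcal E^c\}\le D^{13}e^{-\ell}$.

On $\mathcal E\cap\{W\le\ell\}$, the incumbent always satisfies

$$\mathbb Y(\tilde x)\le b+\ell^{-1}+3\ell^{-2}. \tag{16}$$

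On the same event, fewer than $3\ell^2$ searches produce a hit. Indeed, each of them lowers $b$ by $1/\ell$, starting from $\mu_0+\ell$, and no value is below $\mu_0-\ell$.

Every search is run with $\Gamma>1/D$, so it produces a hit with conditional probability at least $D^{-12}$. The expected number of searches begun before $3\ell^2$ of them have succeeded is thus at most $3\ell^2D^{12}$. By Markov's inequality, the probability that $\mathcal E\cap\{W\le\ell\}$ occurs and the algorithm reaches $D^{13}$ searches is at most $3\ell^2/D$.

If the algorithm does not reach that limit, it stops with every index at most $1/D$. Apply Lemma 4 at that history and sum over the classes. Except with probability $2\ell(5/D+e^{-\ell})$, either $x_\pi\notin\mathcal C$ or $\mathbb Y(x_\pi)>b-2\ell^{-2}$. When $W\le\ell$, the first alternative implies $\mathbb Y(x_\pi)>\mu_0+\ell\ge b$.

For $\ell\ge\ell_0$, the three exceptional probabilities sum to at most $\ell^{-3}$. Outside the exceptional events, and when $W\le\ell$, (16) gives

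$$\mathbb Y(\tilde x)-\mathbb Y(x_\pi)\le\ell^{-1}+5\ell^{-2}.$$

In all cases $\tilde x\in\mathcal C$, so this difference is at most $2\ell+2W$. Gaussian tails and $n\le2^\ell$ give $\mathrm E[4W;\,W>\ell]\le e^{-\ell}$. Therefore

$$\mathrm E\big[(\mathbb Y(\tilde x)-\mathbb Y(x_\pi))^+\big]\le\ell^{-1}+5\ell^{-2}+4\ell\cdot\ell^{-3}+e^{-\ell}\le2/\ell\le\delta .\qquad∎$$

**Proof of Corollary 1.** Consider the algorithm with tolerance $\alpha\delta/4$ and budgets $T=1,2,4,\dots$, the last capped at $n$. Let $q_T$ be its probability of returning a solution within $\Delta+\delta$ of the optimum. By (5) and Markov's inequality, $q_T\ge p-\alpha/4$ whenever $T\ge T^*$.

Estimate each $q_T$ by running the algorithm on objective functions drawn from the prior, which uses no real replications. By Hoeffding's inequality, polynomially many runs make all estimates accurate to $\alpha/4$ with probability at least $1-\alpha/4$. Apply the algorithm to the real problem with the first $T$ whose estimate is at least $p-\alpha/2$, or with $T=n$ if there is none. When the estimates are accurate, $T\le2T^*$ and $q_T\ge p-3\alpha/4$. ∎

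## D Proof of Proposition 1

Given a hypergraph, take its vertices and hyperedges as the feasible solutions. With independent standard normal $g_i$ and $g_e$, put

$$\mathbb Y(i)=-g_i,\qquad\mathbb Y(e)=-\frac1{\sqrt3}\sum_{i\in e}g_i+\frac{g_e}{N}.$$

This is a GMRF with $O(n)$ nonzero precision entries and variances at most $2$. With high probability, the terms $g_e/N$ are uniformly $o(1)$.

Run the supposed algorithm on a draw from this prior, with unit noise variance, $T=\lceil2k\rceil$ and $\delta=1$. Report "planted" if $-\mathbb Y(\tilde x)\ge\sqrt{2(1.96)\log k}$.

*Planted model.* With high probability the hidden set has at most $T$ vertices, and $k^{0.345-o(1)}$ of them have $g_i\ge\sqrt{2(0.655)\log k}$. These vertices span $k^{1.035-o(1)}$ triples, each present with probability $k^{-1.03}$, so with high probability they span a hyperedge.

For a fixed hypergraph and hidden set, evaluating that set is a $T$-policy. It finds a hyperedge with $-\mathbb Y(e)\ge\sqrt{2(1.965)\log k}-o(1)$. By (5) and Markov's inequality, the test reports "planted" with high probability.

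*Null model.* Put $s=\lfloor k^{1.005}\rfloor$. We can run the algorithm by revealing, one at a time, the values $g_i$ at the vertices of each solution that it simulates or returns. For large $N$, this reveals at most $3(T\ell^C+1)\le s$ vertices.

For a fixed set of $s$ vertices, the expected number of hyperedges meeting it at least twice is at most $s^2N^{-0.02}\le N^{-0.009}$. The probability of at least $200s$ such hyperedges is at most $N^{-1.8s}$. By a union bound over at most $N^s$ sets, with high probability every set of $s$ vertices has fewer. Fix a hypergraph with this property.

Each newly revealed $g_i$ is an independent standard normal variable. With high probability, all of them are at most $(1+o(1))\sqrt{2\log s}$.

For $i\in e$, let $A_{e,i}$ be the event that $i$ is the first vertex of $e$ to be revealed and that a second is revealed later. This event is decided without seeing the other two values in $e$, so it is independent of their $\mathcal N(0,2)$ sum. Also $\sum_{e,i}\Pr\{A_{e,i}\}\le200s$. By a union bound, with high probability that sum is at most $(1+o(1))\,2\sqrt{\log s}$ whenever $A_{e,i}$ occurs. Hence

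$$-\mathbb Y(\tilde x)\le(1+o(1))\,\frac{1+\sqrt2}{\sqrt3}\sqrt{2\log s}.$$

Since $1.005\,(1+\sqrt2)^2/3<1.953$, the test reports "null" with high probability. ∎
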